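# Optimal Designs for Basis Pursuit: A Variational Formula and a Primal–Inverse Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the phase transition of basis pursuit can be lowered by choosing the design matrix. The signal has $N$ blocks of length $b$. Each block is active with probability $\rho$ and then points in a uniformly random direction. The case $b=1$ is ordinary $\ell_1$ minimization with random support and signs.

We show that the optimal transition over **all** matrices is the infimum of one Gaussian functional over Fisher matrices. Gaussian designs with block-diagonal covariance approach it. Below it, every matrix succeeds with exponentially small probability.

A primal–inverse inequality for complementary random sections then shows that every matrix needs
$$(2\rho-\rho^2-o(1))\,Nb$$
rows. For long blocks this is the exact optimum at every density, and independent Gaussian entries attain it. For $b=1$, no matrix improves the leading term $\frac2\pi(1-\rho)^2$ of the fraction of measurements saved as $\rho\to1$.

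Finally, we find where the Donoho–Tanner curve stops being locally optimal. Above a critical sampling ratio $\delta_c\approx0.130$, weak correlations within groups of fixed size raise the transition. Below it, arbitrarily weak correlations between pairs of features lower it.

## 1. Introduction

### 1.1 From one design to all designs

Basis pursuit is the noiseless limit of the Lasso. With independent Gaussian features, it recovers a random sparse vector when the sampling ratio exceeds the Donoho–Tanner curve, and fails below that curve. Many other ensembles have the same transition. The curve lies strictly above the signal density $\rho$, which Bayesian message passing reaches once the matrix is designed for it [9].

This leads to the question studied here.

> What is the best phase transition that basis pursuit can have when the matrix is arbitrary, and is it the Gaussian one?

The same question arises for the group Lasso, and hence for multi-task regression with a shared support.

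Our starting point is the work of Ky [15]. For Gaussian rows whose covariance is the inverse of a diagonal Fisher matrix $G$, Ky estimates the recovery threshold by a functional $U_G(S)$. In this functional, large curvature is costly on the support $S$ and helpful off it. Ky also proves the Gaussian-width inequality
$$w(G^{1/2}V)\,w(G^{-1/2}V)\ge w(V)^2$$
for compact sets $V$: a metric and its inverse cannot both reduce complexity.

We combine these two ideas. When the support is random, the design cannot know which role a block will play. Given the other blocks, an active block pays for an effective Fisher matrix, and an inactive block pays for the inverse of the same matrix. A primal–inverse inequality therefore bounds the average cost from below. A separate argument shows that every matrix, including a deterministic one, is dominated by an inverse-Fisher Gaussian design. The lower bound thus applies to all matrices.

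### 1.2 Related work

**Phase transitions and universality.** Donoho and Tanner describe the Gaussian transition and the evidence for its universality in [10, 11]. Further universality results and evidence appear in [1, 4, 23]. Amelunxen, Lotz, McCoy and Tropp [2] express Gaussian transitions through the statistical dimension, and we use their estimates. Correlated Gaussian designs are analyzed in [5, 14, 15]. These works evaluate a given ensemble rather than optimize over matrices. Xu and Cho [22] seek a better transition by changing both the matrix and the decoder.

**Block sparsity.** Stojnic [21] computed Gaussian thresholds for group basis pursuit. Donoho, Johnstone and Montanari [8] give the long-block limit $2\rho-\rho^2$ and show that a nonconvex method approaches $\rho$. We prove that no choice of matrix narrows this gap for the convex program.

**Lower bounds and symmetric polytopes.** The bounds of order $k\log(N/k)$ in [16] and [7] concern uniform or stable recovery. They do not cover exact recovery of a typical signal. For $b=1$, our question is an asymptotic form of the upper bound problem for centrally symmetric polytopes. Novik [19] surveys that problem, and [3] gives constructions with many low-dimensional faces.

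A saddle-point evaluation of the Adin–Stanley bound for symmetric spheres (see [19]) also points to the curve $2\rho-\rho^2$. We therefore do not claim that curve as a new lower bound when $b=1$. The face-counting argument does not apply to $b\ge2$, and Theorem 4.4 improves on that curve for $b=1$ near $\rho=1$.

**Leave-one-out methods.** The proof of Theorem 4.1 is related to Mourtada's leverage-score lower bound for least squares [18]. Spectra of random subframes are studied by Haikin, Zamir and Gavish [13]. The change of variables in Section 5.2 is suggested by expectation-consistent inference [20].

### 1.3 Main contributions

1. **The optimal transition.** For every block length $b$, we give a variational formula $\delta_b^\star(\rho)$ for the optimal transition over all matrices, with an exponential converse (Theorem 3.1).

2. **A universal converse, exact for long blocks.** We prove
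$$2\rho-\rho^2\le\delta_b^\star(\rho)\le 2\rho-\rho^2+\frac{(1-\rho)^2}{b+1}.$$
Independent Gaussian entries achieve the upper bound (Corollary 4.3).

3. **The sharp constant for dense scalar signals.** As $\rho\to1$, we have $1-\delta_1^\star(\rho)\sim\frac2\pi(1-\rho)^2$, which matches the Donoho–Tanner curve (Theorem 4.4).

4. **A critical point on the Donoho–Tanner curve.** The isotropic design is a strict local optimum above an explicit density $\rho_c$ and is suboptimal below it (Theorem 5.4).

## 2. The Averaged Recovery Functional

### 2.1 Definitions and basic properties

Let $d=Nb$ and write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^b$. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, $0<\rho<1$, and $\bar\rho=1-\rho$. Basis pursuit solves
$$\min_x\ f(x):=\sqrt b\sum_{j=1}^N|x_j|\qquad\text{subject to}\qquad Ax=Ax^\star,$$
where $A\in\mathbb R^{m\times d}$. It *succeeds* if $x^\star$ is the unique minimizer.

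Each index belongs to the support $S$ independently with probability $\rho$, and $T=[N]\setminus S$. The vectors $s_j=\sqrt b\,x_j^\star/|x_j^\star|$, $j\in S$, are independent and uniform on the sphere of radius $\sqrt b$. In particular, $\mathbb Es_j=0$ and $\mathbb Es_js_j^\top=I_b$. The lengths of the active blocks are arbitrary. A random matrix is always independent of the signal.

The subdifferential of $f$ at $x^\star$ is the random product set
$$K=\prod_jK_j,\qquad K_j=\begin{cases}\{s_j\},&j\in S,\\ \{u\in\mathbb R^b:|u|\le\sqrt b\},&j\in T.\end{cases}$$

**Definition 2.1.** For $G\succeq0$ acting on $n$ blocks, and an independent standard Gaussian vector $g\in\mathbb R^{nb}$, set
$$U_\rho(G)=\mathbb E\operatorname{dist}^2(g,G^{1/2}K),\qquad \delta_\rho(G)=\frac1{nb}\inf_{t\ge0}U_\rho(t^2G).$$
Define
$$\delta_b^{\rm iso}(\rho)=\delta_\rho(I_b),\qquad \delta_b^\star(\rho)=\inf_{n\ge1}\ \inf_{G\succ0}\ \frac{U_\rho(G)}{nb}.$$

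This extends the functional of [15] to nondiagonal matrices and averages it over the signal. The curve $\delta_1^{\rm iso}$ is the Donoho–Tanner curve [2].

Let $c_b=\mathbb E|g_1|/\sqrt b$, where $g_1\sim N(0,I_b)$. Then $c_1^2=2/\pi$ and $c_b^2\ge b/(b+1)$; see [6].

**Lemma 2.2 (Basic properties).**

(i) $U_\rho$ is continuous on the positive semidefinite cone, nondecreasing in $\rho$, and additive over direct sums that respect the blocks.

(ii) With $\xi\sim N(0,G)$,
$$\Psi(G):=nb-U_\rho(G)=\mathbb E\max_{u\in K}\big[2\langle\xi,u\rangle-u^\top Gu\big].\tag{2.1}$$

(iii) $\delta_b^\star(\rho)\le\delta_b^{\rm iso}(\rho)\le1-c_b^2\bar\rho^2$.

*Proof.* Continuity follows because $K$ is bounded. Activating a block shrinks $K$, which gives monotonicity. Squared distances to product sets add. Expanding $|g-G^{1/2}u|^2$ gives (ii).

For (iii), take $u_j=\sqrt b\,g_j/|g_j|$ for $j\in T$. On $N$ blocks this yields
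$$\mathbb E_g\operatorname{dist}^2(g,tK)\le d(1+t^2)-2tc_b\,b|T|.\tag{2.2}$$
Average over $T$ and choose $t=c_b\bar\rho$. ∎

By additivity, a Fisher matrix that is a scalar on each block cannot improve on $\delta_b^{\rm iso}$. The gains obtained from diagonal matrices in [15] therefore disappear when the support is random.

### 2.2 Statistical interpretation

Fix $G\succ0$ on $n$ blocks. Let $\bar G=G\oplus\dots\oplus G\oplus I$ act on $N$ blocks, where the identity covers fewer than $n$ leftover blocks. The *repeated design* of $G$ has independent $N(0,\bar G^{-1})$ rows.

We use two results of [2]. Let $F$ be a norm on $\mathbb R^d$, let $x\ne0$, and let $\sigma$ be the statistical dimension of the descent cone of $F$ at $x$. This number depends only on $\partial F(x)$.

- **Theorem II of [2].** Minimizing $F$ under $m$ standard Gaussian measurements recovers $x$ with probability at least $1-\eta$ if $m\ge\sigma+\sqrt{8d\log(4/\eta)}$. It does so with probability at most $\eta$ if $m\le\sigma-\sqrt{8d\log(4/\eta)}$.
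- **Theorem 4.3 of [2].**
$$0\le\inf_{t\ge0}\mathbb E\operatorname{dist}^2(g,t\,\partial F(x))-\sigma\le\frac{2\sup_{z\in\partial F(x)}|z|}{F(x/|x|)}.\tag{2.3}$$

**Proposition 2.3 (Transition of a repeated design).** Let $N\to\infty$ and $m/d\to\delta$. The success probability of the repeated design of $G$ tends to one if $\delta>\delta_\rho(G)$, and to zero if $\delta<\delta_\rho(G)$.

*Proof.* Whitening gives standard Gaussian measurements and the norm $F=f(\bar G^{1/2}\,\cdot)$. Its subdifferential at $\bar G^{-1/2}x^\star$ is $\bar G^{1/2}K$. As in [15], we may choose the active lengths freely when applying (2.3). With $x_j^\star=s_j$, the error is at most
$$2\sqrt{\frac{\lambda_{\max}(\bar G)\,N}{\lambda_{\min}(\bar G)\,|S|}}.$$
This is bounded on the event $|S|\ge\rho N/2$, whose probability tends to one.

For each $t$, the law of large numbers gives
$$d^{-1}\mathbb E_g\operatorname{dist}^2(g,t\bar G^{1/2}K)\longrightarrow U_\rho(t^2G)/(nb).$$
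The square roots of these functions are uniformly Lipschitz in $t$. On the same event they are at least $ct-1$ for a fixed $c>0$. Hence their infima converge, and $\sigma/d\to\delta_\rho(G)$ in probability. Theorem II of [2] completes the proof. ∎

## 3. The Optimal Transition over All Matrices

We now show that repeated Gaussian designs are as good as arbitrary matrices. The proof builds a Fisher matrix from the kernel of a successful design. Its main step is to encode the Gaussian vector of Definition 2.1 in a small fraction of resampled signal blocks.

**Theorem 3.1 (Variational formula).**

(i) If $\delta>\delta_b^\star(\rho)$, some repeated design with $\lceil\delta d\rceil$ rows succeeds with probability tending to one.

(ii) Let $0<\rho'<\rho$ and $\eta>0$. For all $N$ and $b$, every matrix with $m\le(\delta_b^\star(\rho')-\eta)d$ rows succeeds at density $\rho$ with probability at most
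$$\exp\left(-\frac{\eta^4(\rho-\rho')^4}{20000}\,N\right).$$

*Proof.* Part (i) follows from Proposition 2.3.

For (ii), let $P$ be the orthogonal projection onto $\ker A$. Success implies that $K$ meets the row space of $A$, that is, $0\in PK$. Let $p$ be the probability of this last event. We may assume $p>0$.

*Step 1: approximate certificates.* Let $h(K)$ be the least number of factors of $K$ that must be changed to reach a configuration $\tilde K$ with $0\in P\tilde K$. Modifying a certificate for $\tilde K$ in those blocks gives
$$\min_{u\in K}|Pu|^2\le4b\,h(K).$$
The factors of $K$ are independent, and changing one changes $h$ by at most one. The bounded-differences inequality [17] gives $p=\mathbb P(h=0)\le\exp(-2(\mathbb Eh)^2/N)$. Hence
$$\mathbb E\min_{u\in K}|Pu|^2\le4d\sqrt{\frac{\log(1/p)}{2N}}.\tag{3.1}$$

*Step 2: a coupling.* Let $K'$ have density $\rho'$, and let $g$ be an independent standard Gaussian vector. Set
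$$\theta=\frac{\rho-\rho'}{1-\rho'},\qquad L^2=\frac{12}\eta,\qquad \hat g_j=g_j\mathbf 1\{|g_j|\le L\sqrt b\}.$$
Independently for each $j$, let $z_j=\pm\sqrt b\,g_j/|g_j|$, with the sign drawn so that $\mathbb E[z_j\mid g]=-\hat g_j/L$. This is possible because $|\hat g_j|/L\le\sqrt b$. By rotational invariance, the $z_j$ are independent and uniform on the sphere of radius $\sqrt b$.

Using independent coins, replace each $K_j'$ by $\{z_j\}$ with probability $\theta$. The resulting set $K$ has the law of density $\rho$. Let $u\in K$ be a measurable minimizer of $|Pu|$, and put $\bar u=\mathbb E[u\mid K',g]$.

Condition on whether block $j$ was replaced. Since $K_j'$ is convex, there is $v_j\in K_j'$ with
$$\bar u_j=(1-\theta)v_j-\theta\hat g_j/L.$$
Thus $v\in K'$, and $\lambda v-\hat g=(L/\theta)\bar u$ for $\lambda=L(1-\theta)/\theta$.

*Step 3: the Fisher matrix $\lambda^2P$.* We have
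$$g-\lambda Pv=(I-P)g+P(g-\hat g)-(L/\theta)P\bar u.$$
The first term is orthogonal to the others and has mean square at most $m$. Also,
$$\mathbb E|g_j-\hat g_j|^2\le\frac{\mathbb E|g_j|^4}{L^2b}\le\frac{3b}{L^2}.$$
Lemma 2.2(i), Jensen's inequality and (3.1) now give
$$\delta_b^\star(\rho')\le\frac{U_{\rho'}(\lambda^2P)}d\le\frac md+\frac6{L^2}+\frac{8L^2}{\theta^2}\sqrt{\frac{\log(1/p)}{2N}}.$$
Since $6/L^2=\eta/2$, the last term is at least $\eta/2$. Therefore $\log(1/p)\ge N\eta^4\theta^4/18432$. Finally, $\theta\ge\rho-\rho'$. ∎

**Remark 3.2 (Scope).** The function $\delta_b^\star$ is nondecreasing. The theorem decides every point $(\rho,\delta)$ off its graph, with any jumps filled by vertical segments. In particular, $\delta_b^\star(\rho)$ is the exact optimal ratio for all but at most countably many $\rho$. Part (ii) covers random matrices by conditioning. It also covers fixed weights in the decoder, since these can be absorbed into the columns.

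## 4. Primal–Inverse Inequalities and Universal Converses

By Theorem 3.1, a lower bound on $U_\rho(G)$ that holds for every $G$ is a converse for every matrix. We prove two such bounds.

### 4.1 Complementary random sections

For $H\succ0$, write $H_{TT}^{-1}$ for the inverse of the principal submatrix on the blocks in $T$. Its trace is the mean-square Gaussian width of the section of the ball $\{v^\top Hv\le1\}$ by those blocks. We compare it with the complementary section of the ball of $H^{-1}$, for which the corresponding matrix is
$$Y:=\big((H^{-1})_{SS}\big)^{-1}=H_{SS}-H_{ST}H_{TT}^{-1}H_{TS}.$$
Empty matrices have trace zero.

**Theorem 4.1 (Primal–inverse inequality for random sections).** For every $H\succ0$ on $\mathbb R^d$,
$$\mathbb E\operatorname{tr}H_{TT}^{-1}\cdot\mathbb E\operatorname{tr}\big((H^{-1})_{SS}\big)^{-1}\ \ge\ \rho\bar\rho\,d^2.$$
Equality holds when $H$ is a multiple of the identity.

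*Proof.* Put $T_j=T\setminus\{j\}$, and define the effective Fisher matrix of block $j$ by
$$\chi_j=H_{jj}-H_{jT_j}H_{T_jT_j}^{-1}H_{T_jj}\succ0.\tag{4.1}$$
It is independent of the event $j\in S$. Block inversion gives
$$(H_{TT}^{-1})_{jj}=\chi_j^{-1}\quad(j\in T),\qquad Y_{jj}=\chi_j\quad(j\in S).\tag{4.2}$$
The two expectations are therefore $\bar\rho\sum_j\mathbb E\operatorname{tr}\chi_j^{-1}$ and $\rho\sum_j\mathbb E\operatorname{tr}\chi_j$. By Cauchy–Schwarz over the eigenvalues and the randomness, the product of the two sums is at least $d^2$. ∎

The randomness is essential. For a fixed support, both traces become small when $H$ is large on $T$ and small on $S$.

### 4.2 The exact optimum for long blocks

**Theorem 4.2.** Every $G\succeq0$ on $\mathbb R^d$ satisfies $U_\rho(G)\ge(2\rho-\rho^2)d$.

*Proof.* Let $\gamma>0$ and $H=G+\gamma I$. Every $u\in K$ satisfies $u_S=s$ and $|u|^2\le d$. By (2.1),
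$$\Psi(G)\le\gamma d+\mathbb E\max_{u:\,u_S=s}\big[2\langle\xi,u\rangle-u^\top Hu\big].$$
The maximum equals
$$2\langle\xi_S,s\rangle-s^\top H_{SS}s+(\xi_T-H_{TS}s)^\top H_{TT}^{-1}(\xi_T-H_{TS}s).\tag{4.3}$$
Given $S$, its expectation is
$$\operatorname{tr}(H_{TT}^{-1}G_{TT})-\operatorname{tr}Y=b|T|-\gamma\operatorname{tr}H_{TT}^{-1}-\operatorname{tr}Y.$$
Theorem 4.1 and the arithmetic–geometric mean inequality yield
$$\Psi(G)\le\big(\gamma+\bar\rho-2\sqrt{\gamma\rho\bar\rho}\big)d.$$
Taking $\gamma=\rho\bar\rho$ gives $\Psi(G)\le\bar\rho^2d$, which is the claim. ∎

**Corollary 4.3 (Optimal transition for long blocks).** For every $b$ and $\rho$,
$$2\rho-\rho^2\le\delta_b^\star(\rho)\le\delta_b^{\rm iso}(\rho)\le2\rho-\rho^2+\frac{\bar\rho^2}{b+1}.$$
Moreover, for every $\eta>0$:

(i) Every matrix with at most $(2\rho-\rho^2-\eta)Nb$ rows succeeds with probability at most $\exp(-10^{-8}\eta^8N)$.

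(ii) If $N,b\to\infty$ at any relative rate, a standard Gaussian matrix with at least $(2\rho-\rho^2+\eta)Nb$ rows succeeds with probability tending to one.

*Proof.* The displayed bounds are Theorem 4.2 and Lemma 2.2(iii). For (i), we may assume $\eta\le2\rho$. Apply Theorem 3.1(ii) with $\rho'=\rho-\eta/4$ and with $\eta/2$ in place of $\eta$.

For (ii), use (2.2) with $t=c_b\bar\rho$ and the first inequality in (2.3). Since $|T|/N\to\bar\rho$ and $c_b\to1$, they give $\sigma/d\le1-\bar\rho^2+o(1)$ in probability. Apply Theorem II of [2]. ∎

For example, consider $b$ regression tasks with a shared support of size about $k=\rho N$. Whatever features are chosen, the noiseless group Lasso needs about $2k-k^2/N$ samples per task or more.

### 4.3 The sharp constant for dense scalar signals

The previous proof replaced the constraints $|u_j|\le\sqrt b$ by a single Euclidean constraint. For $b=1$ and $\rho$ near one, this loses a factor $\pi/2$. The next theorem recovers that factor.

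**Theorem 4.4.** For $b=1$ and every $\rho$,
$$\frac2\pi\bar\rho^2\le1-\delta_1^{\rm iso}(\rho)\le1-\delta_1^\star(\rho)\le\frac{\bar\rho^2}\rho\left(\frac2\pi+2\Big(\frac{\bar\rho}\rho\Big)^{1/3}\right).$$

*Proof.* The first two inequalities are Lemma 2.2(iii). For the last, fix $G\succ0$ and put $\gamma=\bar\rho/\rho$ and $H=G+\gamma I$. The numbers $\chi_j$ in (4.1) exceed $\gamma$. Define
$$\beta_j=\frac{\chi_j}\gamma-1,\qquad \nu_j=\frac{\beta_j}{1+\beta_j},\qquad \alpha_j=\min\{1,2/\beta_j\}.$$

*Step 1: a test vector.* For any $v$, put $y=\xi-Gv$. Concavity gives
$$\max_{u\in K}\big[2\langle\xi,u\rangle-u^\top Gu\big]\le2\langle\xi,v\rangle-v^\top Gv+2\max_{u\in K}\langle y,u-v\rangle.$$
Choose $v_i=\alpha_is_i$ for $i\in S$, and $v_T=H_{TT}^{-1}(\xi_T-H_{TS}v_S)$. Then
$$y_T=\gamma v_T,\qquad y_S=\xi_S-H_{ST}H_{TT}^{-1}\xi_T-(Y-\gamma I)v_S.$$
Write $\mathbb E'$ for expectation given $S$. By (4.2), and by (4.3) with $v_S$ in place of $s$,
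$$\mathbb E'\big[2\langle\xi,v\rangle-v^\top Gv\big]=\sum_{j\in T}\big(\nu_j+\gamma\mathbb E'v_j^2\big)-\gamma\sum_{i\in S}\alpha_i^2\beta_i,$$
$$\mathbb E'\max_{u\in K}\langle y,u-v\rangle=\gamma\sum_{j\in T}\mathbb E'\big(|v_j|-v_j^2\big)-\gamma\sum_{i\in S}\alpha_i(1-\alpha_i)\beta_i.$$
Also $(2\alpha_i-\alpha_i^2)\beta_i\ge\min\{\beta_i,2\}\ge\nu_i+\nu_i^2$. Therefore
$$\Psi(G)\le\mathbb E\Big[\sum_{j\in T}\big(\nu_j+\gamma\,\mathbb E'(2|v_j|-v_j^2)\big)-\gamma\sum_{i\in S}(\nu_i+\nu_i^2)\Big].\tag{4.4}$$

*Step 2: the influence of one sign.* For $j\in T$ and $i\in S$, the coefficient of $s_i$ in $v_j$ is $\alpha_ia$, where $a=-(H_{TT}^{-1}H_{Ti})_j$. Extend vectors on $T$ by zero, and set
$$w=e_i-H_{TT}^{-1}H_{Ti},\qquad w'=\chi_jH_{TT}^{-1}e_j.$$
These vectors are $H$-orthogonal, with squared $H$-norms $\chi_i$ and $\chi_j$. Coordinates $i$ and $j$ of $w+tw'$ are $1$ and $a+t$. Since $H\succeq\gamma I$,
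$$\chi_i+t^2\chi_j\ge\gamma\big(1+(a+t)^2\big).$$
Taking $t=a/\beta_j$ gives $a^2\le\beta_i\nu_j$. Hence $|\alpha_ia|\le\sqrt{2\nu_j}$.

*Step 3: Gaussian approximation.* For independent centered variables $X_i$ with total variance $\varsigma^2$, the 1-Wasserstein distance between $\sum X_i$ and $N(0,\varsigma^2)$ is at most $\varsigma^{-2}\sum\mathbb E|X_i|^3$ [12]. For a weighted sum of signs, this is at most the largest absolute coefficient.

Given $S$, the variable $v_j$ is such a sum plus an independent centered Gaussian. Thus
$$\mathbb E'|v_j|\le\sqrt{\tfrac2\pi\mathbb E'v_j^2}+\sqrt{2\nu_j},\qquad\text{so}\qquad\mathbb E'(2|v_j|-v_j^2)\le\frac2\pi+2\sqrt{2\nu_j}.$$
Insert this in (4.4). Since $\nu_j$ is independent of the event $j\in S$ and $\rho\gamma=\bar\rho$, the terms linear in $\nu_j$ cancel:
$$\Psi(G)\le\bar\rho\sum_j\mathbb E\Big[\frac{2\gamma}\pi+2\gamma\sqrt{2\nu_j}-\nu_j^2\Big].$$
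Finally, $\max_{\nu\ge0}(2\gamma\sqrt{2\nu}-\nu^2)=3\cdot2^{-2/3}\gamma^{4/3}\le2\gamma^{4/3}$. ∎

## 5. Local Optimality of the Donoho–Tanner Curve

In this section $b=1$. Let $\varphi$ be the standard normal density, $Q$ its upper tail, and
$$\ell(t)=\varphi(t)-tQ(t),\qquad q(t)=\mathbb E(g-t)_+^2=Q(t)-t\ell(t).$$
For one coordinate, $U_\rho(t^2)=\rho(1+t^2)+2\bar\rho q(t)$. Its second derivative in $t$ is $2(\rho+2\bar\rho Q(t))>0$. Its minimizer $\tau$ and minimum $\delta=\delta_1^{\rm iso}(\rho)$ satisfy
$$\rho\tau=2\bar\rho\,\ell(\tau),\qquad \delta=\rho+2\bar\rho Q(\tau)=\frac{2\bar\rho\varphi(\tau)}\tau.\tag{5.1}$$
Local optimality will be decided by the sign of
$$\Delta=1-\delta-\frac{\tau^2}3.$$

### 5.1 Smoothness and correlated pairs

Let $u(\xi)$ be the maximizer in (2.1). It is bounded, Lipschitz and piecewise affine in $\xi$. Put $M=\mathbb E\,\partial u/\partial\xi$ and $C=\mathbb Euu^\top$. Write $\Psi(G,V)$ for the right side of (2.1) when $\xi\sim N(0,V)$.

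**Lemma 5.1.** The function $\Psi(G,V)$ is smooth on pairs of positive definite matrices, and $\nabla\Psi(G)=M-C$.

*Proof.* There are finitely many boxes $K$. A face of $K$ is specified by a free set $F\subseteq T$ and values $u_j=\pm1$ off $F$. The maximizer lies in the relative interior of that face exactly when $\xi=Gu+y$, with
$$u_F\in(-1,1)^F,\qquad y_F=0,\qquad u_jy_j\ge0\quad(j\in T\setminus F).$$
Change variables from $\xi$ to $(u_F,y_{F^c})$, with Jacobian $\det G_{FF}$. Then $\Psi(G,V)$ is a finite sum of integrals over fixed domains. Each integrand is a polynomial times a nondegenerate Gaussian density and depends smoothly on $(G,V)$. This proves smoothness.

The envelope theorem gives $\nabla_G\Psi=-C$. The gradient of the maximum in $\xi$ is $2u$, so Gaussian integration by parts gives $\nabla_V\Psi=M$. ∎

**Lemma 5.2 (Expansion for a pair).** Let $\Sigma_r=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ with $r=\tanh a$. As $(t,a)\to(\tau,0)$,
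$$U_\rho(t^2\Sigma_r^{-1})=2\delta+2\delta\Big(t-\tau+\frac{\tau\delta}2a^2\Big)^2+\frac{\tau^2\delta^2}2\,\Delta\,a^4+O\big((|t-\tau|+a^2)^3\big).$$

The calculation is given in Appendix A.

### 5.2 Cancellation in inverse coordinates

We next show that pairs account for the leading behavior in every dimension. For one coordinate with $G=\tau^2$, stationarity gives $M=C$. Their common value is
$$\mu=\frac{\bar\rho(1-2Q(\tau))}{\tau^2}=\frac{1-\delta}{\tau^2}.$$
Put $\gamma=\mu^{-1}-\tau^2>0$. Parametrize the $n\times n$ matrices near $\tau^2I$ by small symmetric matrices $Z$ through
$$(G+\gamma I)^{-1}=\mu I+Z.$$
The *weight* of an index $j$ in a monomial in the entries of $Z$ is the number of times $j$ occurs as a subscript. Thus $Z_{jj}$ contributes two.

**Lemma 5.3.** In the Taylor expansion of $\Psi$ at $Z=0$, every monomial with a nonzero coefficient has weight zero or at least four at each index.

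*Proof.* The law of $K$ is invariant under changing the sign of a coordinate, so all weights are even. It remains to exclude weight two, say at index $n$.

Fix the upper $(n-1)\times(n-1)$ block $R'$ of $\mu I+Z$ near $\mu I$. It suffices to show that two derivatives vanish when the last row of $Z$ is zero: the first derivative in $Z_{nn}$, and the second derivative in every off-diagonal direction of that row.

At such a point $G=G'\oplus\tau^2$. The derivative in $Z_{nn}$ vanishes by additivity and stationarity. Let $u',M',C'$ refer to $G'$.

Now give the last row the off-diagonal part $tz$, and put $v=-R'^{-1}z/\mu$. Block inversion yields
$$G=\begin{pmatrix}G'+t^2\mu vv^\top&tv\\tv^\top&\tau^2+O(t^2)\end{pmatrix}+O(t^3).$$
By Lemma 5.1, the changes in the diagonal blocks contribute
$$\mu\,v^\top(M'-C')v\tag{5.2}$$
to the coefficient of $t^2$.

For the off-diagonal change, let $G_t=\begin{pmatrix}G'&tv\\tv^\top&\tau^2\end{pmatrix}$ and $\psi(t_1,t_2)=\Psi(G_{t_1},G_{t_2})$. When $t_1=0$ the maximum separates, so $\psi(0,t_2)$ is constant. The envelope theorem gives
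$$\partial_1\psi=-2\,\mathbb E\big[u_n\langle v,u'\rangle\big].$$
Gaussian integration by parts then gives $\partial_2\partial_1\psi(0,0)=-2\mu\,v^\top M'v$.

For general $t_1$, the components $u_n$ and $u'$ are the uncoupled maximizers evaluated at $\xi_n-t_1\langle v,u'\rangle$ and $\xi'-t_1u_nv$. They are uniformly Lipschitz in $t_1$ near zero, and differentiable at zero for almost every $\xi$. Dominated convergence and independence give
$$\partial_1^2\psi(0,0)=2\mu\,v^\top(C'+M')v.$$
The coefficient of $t^2$ in $\psi(t,t)$ is therefore $\mu\,v^\top(C'-M')v$. It cancels (5.2). ∎

### 5.3 The critical density

**Theorem 5.4 (Local dichotomy).** There is a unique $\rho_c\in(0,1)$ at which $\tau^2=3(1-\delta)$.

(i) If $\rho<\rho_c$, then $\Delta<0$, and for all sufficiently small $r\ne0$,
$$\delta_1^\star(\rho)\le\delta_\rho(\Sigma_r^{-1})\le\delta+\frac{\tau^2\delta^2}4\,\Delta\,r^4+O(r^6)<\delta.$$
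Thus standardized Gaussian features, correlated in pairs, have a transition strictly below the Donoho–Tanner curve.

(ii) If $\rho>\rho_c$, then $\Delta>0$. For every $n$, there is a neighborhood of $I_n$ in which $\delta_\rho(G)>\delta$ unless $G$ is a multiple of the identity.

*Proof.* By (5.1), $\rho/\bar\rho=2\ell(\tau)/\tau$. Hence $\tau$ decreases from $\infty$ to $0$ as $\rho$ increases from $0$ to $1$. Also,
$$\frac\Delta{\tau^2}=\frac{(1-2Q(\tau))/\tau}{\tau+2\ell(\tau)}-\frac13.$$
The numerator decreases in $\tau$ and the denominator increases. Their ratio goes from $1$ to $0$. This proves uniqueness and the stated signs.

For (i), take $t=\tau-\tau\delta a^2/2$ in Lemma 5.2 and apply Proposition 2.3.

For (ii), a monomial of degree at most four has total weight at most eight. By Lemma 5.3, the only nonconstant ones that can occur are
$$Z_{jj}^2,\quad Z_{jj}^3,\quad Z_{jj}^4,\quad Z_{ii}^2Z_{jj}^2,\quad Z_{ii}Z_{jj}Z_{ij}^2,\quad Z_{ij}^4.$$
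Consequently,
$$U_\rho(G)=n\delta+k_2\sum_jZ_{jj}^2+k_4\sum_{i<j}Z_{ij}^4+o\Big(\sum_jZ_{jj}^2+\sum_{i<j}Z_{ij}^4\Big).$$
Additivity and permutation symmetry show that $k_2$ and $k_4$ do not depend on the indices or on $n$. The case $n=1$ gives $k_2>0$.

Since $\Delta>0$, the quadratic form in $(t-\tau,a^2)$ in Lemma 5.2 is positive definite. Hence, for some $c>0$,
$$U_\rho(G)-2\delta\ge c\|G-\tau^2I\|^4$$
for nearby $2\times2$ matrices with equal diagonal entries. Taking $Z_{11}=Z_{22}=0$ gives $k_4>0$. Thus $\tau^2I_n$ is a strict local minimizer of $U_\rho$.

Finally, $t\mapsto U_\rho(t^2G)$ is coercive uniformly for $G$ near $I_n$, and its unique minimizer at $G=I_n$ is $\tau$. Its minimizers therefore tend to $\tau$ as $G\to I_n$. This proves (ii). ∎

**Remark 5.5 (What is not determined).** The neighborhood in (ii) may depend on $n$, so (ii) does not establish global optimality. For finite $b$, we have characterized $\delta_b^\star$ but have not evaluated it in closed form. Theorems 4.4 and 5.4 suggest the following statement, which we do not prove.

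**Conjecture 5.6.** There is $\rho_0<1$ such that $\delta_1^\star(\rho)=\delta_1^{\rm iso}(\rho)$ for all $\rho\ge\rho_0$.

By Theorem 5.4, any such $\rho_0$ is at least $\rho_c$.

## 6. Numerical Values

The table evaluates (5.1) from tabulated values of the normal distribution. No simulation is involved.

| $\tau$ | density $\rho$ | universal bound $2\rho-\rho^2$ | Donoho–Tanner ratio $\delta$ | $\Delta$ |
|---|---|---|---|---|
| 0.25 | 0.696 | 0.908 | 0.940 | 0.039 |
| 0.5 | 0.442 | 0.688 | 0.786 | 0.130 |
| 1 | 0.143 | 0.265 | 0.415 | 0.252 |
| 1.5 | 0.038 | 0.074 | 0.166 | 0.084 |
| 1.615 | 0.027 | 0.053 | 0.130 | 0.000 |
| 2 | 0.008 | 0.017 | 0.054 | −0.387 |

The critical point is $(\rho_c,\delta_c)\approx(0.027,\,0.130)$. The isotropic design is therefore suboptimal at every point of its transition curve where the undersampling is eightfold or more.

## Appendix A. Proof of Lemma 5.2

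Write $D=t\,\partial_t$. We split according to the number of active coordinates.

**Two active coordinates.** The mean squared distance is $2+t^2\operatorname{tr}\Sigma_r^{-1}=2+2t^2\cosh^2a$.

**One active coordinate.** Use the identities
$$w^\top\Sigma_r^{-1}w=w_1^2+\cosh^2a\,(w_2-rw_1)^2,\qquad(1\pm r)\cosh a=e^{\pm a}.$$
They give the mean squared distance $1+t^2+q(te^a)+q(te^{-a})$.

**No active coordinate.** By duality, the mean squared distance is
$$W(t,a)=\mathbb E\max_h\big[2\langle z,h\rangle-h^\top\Sigma_rh-2t\|h\|_1\big],\qquad z\sim N(0,\Sigma_r).$$
As in Lemma 5.1,
$$\partial_rW=2\,\mathbb E\big[\partial h_1/\partial z_2-h_1h_2\big],$$
where $h$ is the maximizer. Both terms vanish almost everywhere unless both coordinates of $h$ are nonzero. In that case $h=\Sigma_r^{-1}(z-t\operatorname{sign}h)$. Summing over the four sign patterns and using $dr/da=\cosh^{-2}a$ gives
$$\partial_aW=4\big[J(r,te^a)-J(-r,te^{-a})\big],$$
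where
$$J(r,x)=\mathbb E\big[\big((X_1-x)(X_2-x)-r\big)\mathbf 1\{X_1>x,\ X_2>x\}\big],\qquad X\sim N(0,\Sigma_r).$$

Mehler's formula states that $\mathbb E\,\phi(X_1)\phi(X_2)=\sum_k r^k(\mathbb E\phi^{(k)}(g))^2/k!$, with distributional derivatives. Applying it to $(\cdot-x)_+$ and $\mathbf 1\{\cdot>x\}$ gives
$$J(r,x)=\ell(x)^2-\frac{r^2}2\varphi(x)^2-\frac{r^3}3x^2\varphi(x)^2+O(r^4).$$
Since $W$ is smooth and even in $a$, integration yields
$$W=4q+4a^2D(\ell^2)+\frac{a^4}3\big(D^3(\ell^2)+4t^2\varphi^2\big)+O(a^6).$$

**Collecting terms.** From $Dq=-2t\ell$, $D\ell=-tQ$, $DQ=-t\varphi$ and $D\varphi=-t^2\varphi$, we obtain
$$\begin{aligned}
D^2q&=-2t\ell+2t^2Q,\\
D^4q&=-2t\ell+14t^2Q-12t^3\varphi+2t^5\varphi,\\
D(\ell^2)&=-2t\ell Q,\\
D^3(\ell^2)&=-2t\ell Q+6t^2Q^2+6t^2\ell\varphi-6t^3Q\varphi-2t^4\ell\varphi.
\end{aligned}$$
Weight the three cases by $\rho^2$, $2\rho\bar\rho$ and $\bar\rho^2$. Then
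$$U_\rho(t^2\Sigma_r^{-1})=F_0(t)+a^2F_2(t)+a^4F_4(t)+O(a^6),$$
where
$$\begin{aligned}
F_0&=2\rho(1+t^2)+4\bar\rho q,\\
F_2&=2t(\rho t-2\bar\rho\ell)(\rho+2\bar\rho Q),\\
3F_4&=2\rho^2t^2+\tfrac12\rho\bar\rho\,D^4q+\bar\rho^2\big(D^3(\ell^2)+4t^2\varphi^2\big).
\end{aligned}$$
At $t=\tau$, equation (5.1) gives
$$F_0=2\delta,\quad F_0'=0,\quad F_0''=4\delta,\quad F_2=0,\quad F_2'=2\tau\delta^2.$$
Substituting $\rho=2\bar\rho\ell/\tau$ and using $\ell+\tau Q=\varphi$ gives
$$\frac{3F_4(\tau)}{\bar\rho^2}=6(\ell+\tau Q)^2-6\tau^2\varphi\,(\ell+\tau Q)+4\tau^2\varphi^2=(6-2\tau^2)\varphi^2.$$
Since $2\bar\rho\varphi=\tau\delta$, this says $F_4(\tau)=\frac12\tau^2\delta^2(1-\tau^2/3)$. Therefore
$$U_\rho(t^2\Sigma_r^{-1})=2\delta+2\delta(t-\tau)^2+2\tau\delta^2(t-\tau)a^2+\frac{\tau^2\delta^2}2\Big(1-\frac{\tau^2}3\Big)a^4+O\big((|t-\tau|+a^2)^3\big).$$
Completing the square proves the lemma. ∎
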